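# Passwords and echoes. Short proofs for dynamic modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *dynamic modeling*, due to Case and Kötzing, a learner seeks programs for the outputs of a learnee that reacts to the learner's conjectures. Their Learner Correspondence Theorem says that, under general hypotheses, one class of learners is at least as powerful as another iff it contains the other. We give a direct proof, by attaching to each computable $f$ an explicit set of learnees that demand the values of $f$ as passwords. No theory of maximal learners is needed.

*Further results:* the same construction proves their Sequence Acceptance Correspondence Theorem; and their theorem that some linear time learnee learns back every learner that learns it has a proof without any recursion theorem. All three theorems are proved at full strength.

*Keywords:* Inductive inference, Interactive learning, Dynamic modeling

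## 1. Introduction and motivation

In **learning in the limit** [8], a learner reads longer and longer initial segments of a data-sequence and makes a conjecture after each. Under **crossfeeding** [10], the data come from a *learnee* that sees all earlier conjectures. For example, $h$ **XBc**-*learns* $g$ iff almost all conjectures of $h$ in this interaction are programs for the sequence that $g$ outputs in it.

Case and Kötzing [5] introduced the latter setting under the name *dynamic modeling*. Our main concern is their Learner Correspondence Theorem, which implies, for instance, that quadratic time **XBc**-learners are strictly stronger than linear time ones. We also treat its companion for acceptance criteria and their theorem on the failure of secretiveness. Earlier versions of their work are [4, 9]. We know of no later proofs, so the following comparison is with the journal version.

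| Theorem of [5] | Proof in [5] | Proof below |
|---|---|---|
| 5.10, Learner Correspondence | Comparison of two learners (Lemma 5.6); maximal learners and their characterization (5.7–5.9); a learner succeeding on some extension of every finite sequence | Password Lemma; a learner for constant sequences |
| 5.12, Sequence Acceptance Correspondence | Lemma 5.6; a case analysis | Password Lemma |
| 4.3, Secretiveness Fails | A 1-1, linear time form of the Operator Recursion Theorem [2] | s-m-n and padding |

Sections 2 and 3 fix notation and learning criteria.

Section 4 concerns secretiveness. As in [5], the learnee encodes the learner's conjectures in its replies, so that a program for the replies yields a program for the conjectures. In [5] the decoder is the inverse of the very learnee being defined, which is why self-reference is used. We fix the decoder beforehand and let the learnee echo only the last conjecture. Carrying messages in padding is a standard device, used for another purpose in [5, Corollary 4.8].

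Section 5 proves the correspondence theorems. The idea of answering a deviation with unlearnable data comes from [5, Lemma 5.6], and resembles the trigger strategies of repeated games [7]. A precursor is the theorem of Montagna and Osherson [10] that no total coordinator can be strictly improved by another; see also [3]. From [5] we also take the placement of $f(x)$ as a learner's second conjecture, followed by path finding, and the use of a learner that ignores its data.

The simplification in Section 5 is to test *one* conjecture against *one* prescribed number. The learners passing such a test can be described exactly, in a few lines, and each correspondence theorem follows by taking a union of tests. The resulting sets of learnees depend neither on the class of learners nor on the acceptance criterion. This also yields a stronger statement, Corollary 5.5.

## 2. Mathematical preliminaries

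Notation follows [5]. Natural numbers are identified with binary strings. $\mathcal P$, $\mathcal R$ and $\mathbf{LinF}$ are the sets of partial computable, total computable and linear time computable functions, respectively. We write $\downarrow$ for convergence and $\forall^\infty$ for "for all but finitely many". The function computed by program $e$ in the Turing machine system of [11] is $\varphi_e$.

A finite sequence $\sigma$ has length $\mathrm{len}(\sigma)$, entries $\sigma(0),\sigma(1),\dots$ and, if it is not the empty sequence $\emptyset$, last entry $\mathrm{last}(\sigma)$. The sequence with sole entry $x$ is $\bar x$. For a function or sequence $q$, let $q[n]=(q(0),\dots,q(n-1))$. Concatenation is written $\diamond$, so $\sigma\diamond\mathcal R$ is the set of total computable functions extending $\sigma$. As in [5], sequences are coded efficiently: forming $\bar x$ and extracting $\mathrm{len}(\sigma)$, $\sigma(0)$, $\sigma[2]$ and $\mathrm{last}(\sigma)$ take linear time.

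We use two standard properties of the programming system [11, 9].

- *Linear time s-m-n.* For every partial computable $\psi$ of two arguments, there is $s\in\mathbf{LinF}$ with $\varphi_{s(e)}(x)=\psi(e,x)$ for all $e,x$.
- *Linear time padding.* There are $\mathrm{pad}\in\mathbf{LinF}$ and $\mathrm{unpad}\in\mathcal R$ with $\varphi_{\mathrm{pad}(e,n)}=\varphi_e$ and $\mathrm{unpad}(\mathrm{pad}(e,n))=n$ for all $e,n$.

## 3. Limit learning criteria

### 3.1. Definitions

Let $h\in\mathcal P$ and $g\in\mathcal R$. Passive presentation and crossfeeding are given, respectively, by

$$\mathbf G(h,g)=\big(\lambda i\,.\,h(g[i]),\ g\big),$$

$$\mathbf X(h,g)=(p,q),\quad\text{where } p(i)=h(q[i]) \text{ and } q(i)=g(p[i]).$$

We call $p(i)$ the conjecture and $q(i)$ the datum of *round* $i$. A value that depends on an undefined value is undefined.

A *sequence acceptance criterion* is a set $\delta$ of pairs of partial functions. For $\beta\in\{\mathbf G,\mathbf X\}$, we say that $h$ $\beta\delta$-*learns* $g$ iff $\beta(h,g)\in\delta$. It learns a set $\mathcal S\subseteq\mathcal R$ iff it learns every member. For $\mathcal C\subseteq\mathcal P$, the collection of sets that some $h\in\mathcal C$ $\beta\delta$-learns is denoted $\mathcal C\beta\delta$. We omit $\mathcal C$ when it is $\mathcal P$.

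These collections are closed under subsets. This is the usual convention and the one used in the arguments of [5], although formula (3) there lists only the full set learned by each $h$.

### 3.2. Examples

The explanatory, behaviorally correct and secretive criteria are

$$\begin{aligned}
\mathbf{Ex}&=\{(p,q)\mid \exists e\colon \varphi_e=q\ \wedge\ \forall^\infty n\colon p(n)=e\},\\
\mathbf{Bc}&=\{(p,q)\mid \forall^\infty n\colon \varphi_{p(n)}=q\},\\
\mathbf{Bcs}&=\{(p,q)\in\mathcal R^2\mid (p,q)\in\mathbf{Bc}\ \wedge\ (q,p)\notin\mathbf{Bc}\}.
\end{aligned}$$

Thus **XBcs**-learning is **XBc**-learning without being **XBc**-learned in return.

## 4. Cooperation and secretiveness

The following is Theorem 4.3 of [5].

**Theorem 4.1** *(Secretiveness Fails). There is $g\in\mathbf{LinF}$ such that $\{g\}\notin\mathbf{XBcs}$.*

**Proof.** By linear time s-m-n, there is $s\in\mathbf{LinF}$ with

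$$\varphi_{s(e)}(x)=\mathrm{unpad}\big(\varphi_e(x+1)\big).\tag{1}$$

Define $g\in\mathbf{LinF}$ by $g(\emptyset)=0$ and $g(\tau\diamond\bar e)=\mathrm{pad}(s(e),e)$.

Let $h\in\mathcal P$ and suppose $\mathbf X(h,g)=(p,q)\in\mathcal R^2$. For all $n$,

$$q(n+1)=\mathrm{pad}\big(s(p(n)),\,p(n)\big).\tag{2}$$

Whenever $\varphi_{p(n)}=q$, we have, for all $x$,

$$\varphi_{q(n+1)}(x)\underset{(2)}{=}\varphi_{s(p(n))}(x)\underset{(1)}{=}\mathrm{unpad}\big(q(x+1)\big)\underset{(2)}{=}p(x).$$

Hence $(p,q)\in\mathbf{Bc}$ implies $(q,p)\in\mathbf{Bc}$, and so $(p,q)\notin\mathbf{Bcs}$. □

By (2), if $p$ is eventually constant, then so is $q$. The same $g$ therefore also **XEx**-learns every total learner that **XEx**-learns it.

## 5. General crossfeeding

We first recall from [5] the hypotheses of the correspondence theorems.

**Definition 5.1.** Let $\delta$ be a sequence acceptance criterion and $\mathcal D\subseteq\mathcal R$.

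- $\delta$ is *non-trivial* iff $\sigma\diamond\mathcal R\notin\mathbf G\delta$ for every $\sigma$.
- $\delta$ *allows for linear time path finding for* $\mathcal D$ iff some $r\in\mathbf{LinF}$ satisfies
$$\big(\tau\diamond\lambda i\,.\,r(i,e,\sigma),\ q\big)\in\delta\tag{3}$$
whenever $\mathrm{len}(\tau)=\mathrm{len}(\sigma)$ and $\sigma\subseteq q=\varphi_e\in\mathcal D$.

From the hypothesis that a class $\mathcal C$ is *closed under generalized composition with* $\mathbf{LinF}$, we need only

$$f\in\mathcal C\ \wedge\ a,b\in\mathbf{LinF}\quad\Rightarrow\quad\lambda z\,.\,b\big(z,f(a(z))\big)\in\mathcal C.\tag{4}$$

We use it for the same two operations as the proof in [5]: composing with $\lambda x\,.\,\bar x$, and replacing the values of a linear time function by $f(\sigma(0))$ on sequences $\sigma$ of length one.

Now let $q\in\mathcal R$ and $n,y\in\mathbb N$. For each $u\in q[n+1]\diamond\mathcal R$, define a total computable learnee by

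$$g_u(\tau)=\begin{cases}u(\mathrm{len}(\tau)),&\text{if }\mathrm{len}(\tau)>n\text{ and }\tau(n)\neq y;\\ q(\mathrm{len}(\tau)),&\text{otherwise.}\end{cases}$$

Let $\mathcal L(q,n,y)$ be the set of all these $g_u$. Intuitively, $y$ is a password due in round $n$. A learner that gives it is shown $q$, and any other learner is shown $u$.

**Lemma 5.2** *(Password Lemma). Let $\delta$ be non-trivial and $h\in\mathcal P$. Suppose that $h$ is total or that $\delta\subseteq\mathcal R^2$. Then*

$$h\ \ \mathbf X\delta\text{-learns }\mathcal L(q,n,y)\quad\Leftrightarrow\quad h(q[n]){\downarrow}=y\ \wedge\ \mathbf G(h,q)\in\delta.$$

**Proof.** Let $d_u=q$ if $h(q[n]){\downarrow}=y$, and $d_u=u$ otherwise. Consider the interaction of $h$ with $g_u$, for as long as $h$ converges. The data of rounds $0,\dots,n$ form $q[n+1]=u[n+1]$. So the conjecture of round $n$ is $h(q[n])$, and the data follow $d_u$ throughout.

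If $h$ converges on every initial segment of $d_u$, this gives $\mathbf X(h,g_u)=\mathbf G(h,d_u)$. If not, both pairs contain an undefined conjecture and $\delta\subseteq\mathcal R^2$, so neither is in $\delta$. In both cases,

$$\mathbf X(h,g_u)\in\delta\quad\Leftrightarrow\quad\mathbf G(h,d_u)\in\delta.$$

Thus, if $h(q[n]){\downarrow}=y$, learning all $g_u$ is equivalent to $\mathbf G(h,q)\in\delta$. Otherwise it is equivalent to $\mathbf G\delta$-learning $q[n+1]\diamond\mathcal R$, which non-triviality forbids. □

We can now prove the main theorem, Theorem 5.10 of [5].

**Theorem 5.3** *(Learner Correspondence). Suppose $\delta$ is non-trivial and allows for linear time path finding for the total finite variants of constant functions. Suppose $\mathcal C,\mathcal C'\subseteq\mathcal R$ both contain $\mathbf{LinF}$ and are closed under generalized composition with $\mathbf{LinF}$. Then*

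$$\mathcal C\mathbf X\delta\subseteq\mathcal C'\mathbf X\delta\quad\Leftrightarrow\quad\mathcal C\subseteq\mathcal C'.$$

**Proof.** "$\Leftarrow$": Every learner in $\mathcal C$ is in $\mathcal C'$.

"$\Rightarrow$": Let $f\in\mathcal C$ and put

$$\mathcal S_f=\bigcup_{x\in\mathbb N}\mathcal L\big(\lambda i\,.\,x,\ 1,\ f(x)\big).$$

By Lemma 5.2, a total $h$ $\mathbf X\delta$-learns $\mathcal S_f$ iff

$$\forall x\colon\quad h(\bar x)=f(x)\ \wedge\ \mathbf G(h,\lambda i\,.\,x)\in\delta.\tag{5}$$

Let $r$ witness path finding. By s-m-n, take $c\in\mathbf{LinF}$ with $\varphi_{c(x)}=\lambda i\,.\,x$. Define

$$h(\sigma)=\begin{cases}0,&\text{if }\sigma=\emptyset;\\ f(\sigma(0)),&\text{if }\mathrm{len}(\sigma)=1;\\ r\big(\mathrm{len}(\sigma)-2,\ c(\sigma(0)),\ \sigma[2]\big),&\text{otherwise.}\end{cases}$$

Then $h\in\mathcal C$ by (4). Moreover, $h$ satisfies (5), by (3) with $\tau=(0,f(x))$, $\sigma=(x,x)$ and $e=c(x)$. Hence $\mathcal S_f\in\mathcal C\mathbf X\delta$.

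By assumption, some $h'\in\mathcal C'$ also learns $\mathcal S_f$, and so satisfies (5). Therefore $f=\lambda x\,.\,h'(\bar x)$, which is in $\mathcal C'$ by (4). □

Asking for a password in every round gives Theorem 5.12 of [5].

**Theorem 5.4** *(Sequence Acceptance Correspondence). For non-trivial $\delta,\delta'\subseteq\mathcal R^2$,*

$$\mathbf X\delta\subseteq\mathbf X\delta'\quad\Leftrightarrow\quad\delta\subseteq\delta'.$$

**Proof.** "$\Leftarrow$": Every interaction accepted by $\delta$ is accepted by $\delta'$.

"$\Rightarrow$": Let $(p,q)\in\delta$ and $\mathcal S=\bigcup_n\mathcal L(q,n,p(n))$. By Lemma 5.2, $\lambda\sigma\,.\,p(\mathrm{len}(\sigma))$ $\mathbf X\delta$-learns $\mathcal S$. So some $h'\in\mathcal P$ $\mathbf X\delta'$-learns $\mathcal S$. By Lemma 5.2 again, $h'(q[n])=p(n)$ for all $n$, and $(p,q)=\mathbf G(h',q)\in\delta'$. □

Case and Kötzing remark that their two theorems do not address trade-offs between the class of learners and the acceptance criterion. Since $\mathcal S_f$ depends on $f$ alone, the proof above rules out one such trade-off: passing to another non-trivial criterion cannot compensate for missing learners.

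**Corollary 5.5.** *Let $\delta,\mathcal C,\mathcal C'$ be as in Theorem 5.3, and let $\delta'$ be any non-trivial criterion. If $\mathcal C\mathbf X\delta\subseteq\mathcal C'\mathbf X\delta'$, then $\mathcal C\subseteq\mathcal C'$.*

**Proof.** For $f\in\mathcal C$, we showed $\mathcal S_f\in\mathcal C\mathbf X\delta$. If $h'\in\mathcal C'$ $\mathbf X\delta'$-learns $\mathcal S_f$, then Lemma 5.2 for $\delta'$ gives $f=\lambda x\,.\,h'(\bar x)\in\mathcal C'$. □

We end with the separation of quadratic from linear time, in a form that covers **Ex** and **Bc** at once. Only here do we use the classical theorem that no computable learner **GBc**-learns $\mathcal R$ [1, 6].

**Corollary 5.6.** *Some set of learnees is **XEx**-learnable in quadratic time but not **XBc**-learnable in linear time.*

**Proof.** Suppose $h$ **GBc**-learns $\sigma\diamond\mathcal R$. By s-m-n there is a total $h'$ with $\varphi_{h'(\rho)}(x)=\varphi_{h(\sigma\diamond\rho)}(x+\mathrm{len}(\sigma))$. This $h'$ **GBc**-learns $\mathcal R$, which is impossible. Hence **Bc** and its subset **Ex** are non-trivial. Path finding for **Ex** is witnessed by $r(i,e,\sigma)=e$.

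The quadratic time functions and $\mathbf{LinF}$ both satisfy (4). The map sending each string of length $m$ to $0^{m^2}$ is in the former class but, by the length of its output, not in the latter. Apply Corollary 5.5 with $\delta=\mathbf{Ex}$ and $\delta'=\mathbf{Bc}$. □

## References

[1] J. Bārzdiņš, Two theorems on the limiting synthesis of functions, in: Theory of Algorithms and Programs, vol. 210, Latvian State University, Riga, 1974, pp. 82–88.

[2] J. Case, Periodicity in generations of automata, Mathematical Systems Theory 8 (1974) 15–32.

[3] J. Case, S. Jain, F. Montagna, G. Simi, A. Sorbi, On learning to coordinate: Random bits help, insightful normal forms, and competency isomorphisms, Journal of Computer and System Sciences 71 (2005) 308–332.

[4] J. Case, T. Kötzing, Dynamic modeling in inductive inference, in: Proc. of ALT (Algorithmic Learning Theory), 2008, pp. 404–418.

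[5] J. Case, T. Kötzing, Learning secrets interactively. Dynamic modeling in inductive inference, Information and Computation 220–221 (2012) 60–73.

[6] J. Case, C. Smith, Comparison of identification criteria for machine inductive inference, Theoretical Computer Science 25 (1983) 193–220.

[7] J. Friedman, A non-cooperative equilibrium for supergames, Review of Economic Studies 38 (1971) 1–12.

[8] E. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[9] T. Kötzing, Abstraction and complexity in computational learning in the limit, PhD thesis, University of Delaware, 2009.

[10] F. Montagna, D. Osherson, Learning to coordinate: A recursion theoretic perspective, Synthese 118 (1999) 363–382.

[11] J. Royer, J. Case, Subrecursive Programming Systems: Complexity and Succinctness, Birkhäuser, Boston, 1994.
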